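\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bg}{{\bf g}}
\newcommand{\be}{{\bf e}}

\begin{document}
\title{Convergence of Compressed Federated Learning\\ via a Single Convexity Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Oh, Lee, Jeon, and Poor for federated learning via quantized compressed sensing (FedQCS). The theorem concerns stochastic gradient descent (SGD) on a smooth loss function, with a reconstruction error that may depend arbitrarily on the sampling noise. We complete the square in the smoothness bound and apply convexity of the squared norm once, using the normalized learning rate as the weight. No inner product involving the error and no moment of the reconstructed gradient has to be estimated separately. The argument yields the original bound divided by $1+\sqrt{\epsilon}$, where $\epsilon$ is the relative squared error, and it needs the error bound only in mean square. With a different weight, the same argument gives the exact worst-case noise floor and the full range of stable learning rates.
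\end{abstract}

\section{Introduction}\label{Sec:Intro}
In federated learning, wireless devices help a parameter server (PS) to train a model by sending it gradients of their private data. These gradients are expensive to transmit, so they are compressed, and the PS trains on an imperfect reconstruction. Oh, Lee, Jeon, and Poor \cite{FedQCS} introduced such a scheme, called {\em FedQCS}. Their main guarantee \cite[Theorem~2]{FedQCS} is that FedQCS retains the $\mathcal{O}\big(\frac{1}{\sqrt{T}}\big)$ rate of stochastic gradient descent (SGD) over $T$ iterations, provided that the reconstruction error is at most a fixed fraction of the true gradient in norm.

The obstacle in proving this guarantee is that the error is produced from the sampled gradient. It can therefore be both biased and correlated with the sampling noise. Two established approaches to this obstacle are {\em moment bounding} and {\em bias--noise decomposition}. The first bounds the alignment of the reconstructed gradient with the true gradient from below, bounds its second moment from above, and restricts the learning rate until the former dominates. This is the method of Bottou, Curtis, and Nocedal \cite{Bottou}, of the proof in \cite{FedQCS}, and of the general theory of Demidovich {\em et al.} \cite{Zoo}. The second, used by Ajalloeian and Stich \cite{Stich}, writes the update direction as the true gradient plus a bias and a centered noise. Their descent lemma is short, but using it here requires recentering the error and estimating the variance of the resulting noise. A recent treatment of fixed-step methods with inexact stochastic gradients is given in \cite[Sec.~4.7]{Berahas}.

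In this paper, we replace these separate estimates by a single one. Its ingredients are classical, and its closest antecedent known to us is due to Hu, Seiler, and Lessard \cite[Corollary~1]{Hu}. Their solution of a matrix inequality amounts to splitting an exact SGD step from its error with an adjustable weight. They track the distance to a minimizer under a condition of strong-convexity type. Our observation is that the same splitting applies to the completed square in the smoothness bound, where the loss need not be convex, and that one particular weight leaves nothing further to estimate. The paper makes two contributions:
\begin{itemize}
\item We prove \cite[Theorem~2]{FedQCS} by summing a three-line chain of inequalities. The resulting statement has a weaker hypothesis and a smaller constant, and it holds on a range of learning rates that does not depend on the error level.
\item We show that a change of weight in the same chain gives the optimal noise term. This supplement is not needed for the first result.
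\end{itemize}

\subsubsection*{Notation}
Vectors and matrices are set in boldface. We write $(\cdot)^{\sf T}$ for transposition, $\|\cdot\|$ for the Euclidean norm, and $\E$ for expectation.

\section{System Model}\label{Sec:Model}
We recall the part of the model of \cite{FedQCS} on which the convergence theorem depends. The PS minimizes a loss function $F:\mathbb{R}^{\bar N}\to\mathbb{R}$, starting from a fixed parameter vector $\bw_1$. Each iteration $t\in\{1,\ldots,T\}$ has two stages.

{\bf Operations at the wireless devices:}
Every device evaluates a mini-batch gradient at $\bw_t$ and transmits a sparsified, projected, and quantized version of it. Let $\bg_t$ be the average of the uncompressed gradients, weighted by batch size. This is the vector $\bg_{\mathcal K}^{(t)}$ of \cite{FedQCS}.

{\bf Operations at the parameter server:}
The PS forms an estimate $\hat\bg_t$ of $\bg_t$ and, with a fixed learning rate $\eta>0$, sets
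\begin{align}\label{eq:update}
\bw_{t+1}=\bw_t-\eta\hat\bg_t .
\end{align}

We denote the true gradient by $\bv_t=\nabla F(\bw_t)$ and the reconstruction error by $\be_t=\hat\bg_t-\bg_t$. The quantity to be bounded is
\begin{align}
G_T=\E\left[\frac1T\sum_{t=1}^T\|\nabla F(\bw_t)\|^2\right].
\end{align}

\section{Performance Analysis}\label{Sec:Analysis}
This section first states the convergence theorem and compares its proof with the earlier ones. It then determines how far the bound can be sharpened.

\subsection{Convergence Rate Analysis}
The analysis rests on three hypotheses, the last two of which are imposed for every $t$.

{\em Assumption 1:}
$F$ is $\beta$-smooth, that is, $\nabla F$ is $\beta$-Lipschitz, and $F\geq F^\star$ for a constant $F^\star$.

{\em Assumption 2:}
$\E[\bg_t\,|\,\bw_t]=\bv_t$ and $\E\big[\|\bg_t-\bv_t\|^2\,\big|\,\bw_t\big]\leq\sigma^2$.

{\em Assumption 3:}
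$\E\|\be_t\|^2\leq\epsilon\,\E\|\bv_t\|^2$ for a constant $\epsilon\in[0,1)$.

The first two are Assumptions 3 and 4 of \cite{FedQCS}. The third is implied by Assumption 5 there, which requires $\|\be_t\|^2\leq\epsilon\|\bv_t\|^2$ for every realization. A blockwise mean-square condition of this kind appears in \cite{FedVQCS}. Nothing is assumed about the dependence between $\be_t$ and $\bg_t$.

The only external result we use is the standard smoothness bound \cite[Lemma~1.2.3]{Nesterov}: if $\nabla F$ is $\beta$-Lipschitz, then for all ${\bf x}$ and ${\bf y}$,
\begin{align}\label{eq:smooth}
F({\bf y})-F({\bf x})\leq\nabla F({\bf x})^{\sf T}({\bf y}-{\bf x})+\frac\beta2\|{\bf y}-{\bf x}\|^2 .
\end{align}
All expectations below are finite. Indeed, if $\bw_t$ is square integrable, then so are $\bv_t$, $\bg_t$, $\be_t$, and $\bw_{t+1}$, while $F$ lies between a constant and a quadratic. We write $\Delta=F(\bw_1)-F^\star$ for the initial gap and $h=\beta\eta$ for the normalized learning rate.

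\begin{thm}\label{Thm1}
Let Assumptions 1--3 hold. If $0<h<1$, then
\begin{align}\label{eq:general}
G_T\leq\frac1{1-\epsilon}\left[\frac{2\Delta}{\eta T}+\frac{h\sigma^2}{1-h}\right].
\end{align}
In particular, for $\eta=\frac{1-\sqrt\epsilon}{2\beta(1+\epsilon)\sqrt T}$,
\begin{align}\label{eq:main}
(1+\sqrt\epsilon)\,G_T\leq U_T\triangleq\frac1{\sqrt T}\left[\frac{4\beta(1+\epsilon)}{(1-\sqrt\epsilon)^2}\,\Delta+\frac{\sigma^2}{1+\epsilon}\right].
\end{align}
\end{thm}
\begin{IEEEproof}
The whole argument is in Appendix~\ref{Apdx:Thm1}.
\end{IEEEproof}

Theorem~2 of \cite{FedQCS} asserts that $G_T\leq U_T$ at this learning rate. Hence \eqref{eq:main} contains it for every $T\geq1$ and every $\epsilon\in[0,1)$.

The idea of the proof is as follows. By \eqref{eq:smooth}, a step makes progress whenever the residual $\bv_t-h\hat\bg_t$ is shorter than $\bv_t$. This residual is the convex combination
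\begin{align}\label{eq:split}
\bv_t-h\hat\bg_t=(1-h)\Big(\bv_t-\frac{h}{1-h}(\bg_t-\bv_t)\Big)+h\,(-\be_t).
\end{align}
The first point is $\bv_t$ plus a centered noise, and the second has mean square at most $\epsilon\,\E\|\bv_t\|^2$. Apart from the noise, a fraction $h$ of $\E\|\bv_t\|^2$ is thus multiplied by at most $\epsilon$. Convexity treats the two points separately, so their correlation plays no role.

\vspace{2mm}
{\bf Remark 1 (Comparison to Existing Proofs):}
The proof in \cite[Appendix~B]{FedQCS} is already elementary, so we specify what is saved. It handles the error in three steps:
\begin{enumerate}
\item it bounds $\bv_t^{\sf T}\be_t$ by the Cauchy--Schwarz inequality;
\item it bounds $\bg_t^{\sf T}\be_t$ by Young's inequality;
\item it absorbs the gradient terms from the second-moment bound, choosing $\eta$ so that the coefficient $(1-\sqrt\epsilon)-h(1+\epsilon)$ stays bounded away from zero.
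\end{enumerate}
The nonconvex theorem of \cite{Zoo} produces the same expression $U_T$, with the parameters $b=1-\sqrt\epsilon$, $B=2(1+\epsilon)$, $C=2\sigma^2$, and $A=c=0$ in its notation. Steps 1 and 2 are then needed to check its hypotheses, and step 3 is its step-size condition. To use the descent lemma of \cite{Stich}, one must bound the bias $\E[\be_t|\bw_t]$, bound the variance of the sum of two correlated noises, and meet a step-size condition that depends on this variance bound.

In Appendix~\ref{Apdx:Thm1}, one application of convexity to \eqref{eq:split} replaces steps 1 and 2. Step 3 disappears, because the coefficient of the gradient comes out as exactly $h(1-\epsilon)$. The special learning rate of \cite{FedQCS} enters only when the finished bound \eqref{eq:general} is rounded up to \eqref{eq:main}.

\vspace{2mm}
{\bf Remark 2 (The Reconstruction Error Bound):}
The other theorem of that paper, \cite[Theorem~1]{FedQCS}, is an asymptotic estimate of the reconstruction error. It motivates the error hypothesis, but neither convergence proof uses it, and we do not reprove it. As printed, it needs a correction. Take one device and one block with $\bg\sim\mathcal N({\bf 0},{\bf I}_N)$. The model in its proof is ${\bf y}={\bf A}\bg+{\bf d}$, where ${\bf A}\in\mathbb{R}^{M\times N}$ has independent $\mathcal N(0,1/M)$ entries and $R=N/M$. The distortion ${\bf d}$ is modeled as independent white Gaussian noise, whose variance is the limit of $\kappa\|\bg\|^2/M$ for a quantizer constant $\kappa>0$. This limit is $\kappa R$, whereas \cite[Appendix~A]{FedQCS} uses $\kappa$. The eigenvalues $s_1,\ldots,s_M$ of ${\bf A}{\bf A}^{\sf T}$ have expected average $R$, so by Jensen's inequality the minimum mean square error in this model is
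\begin{align*}
N-\E\sum_{m=1}^M\frac{s_m}{s_m+\kappa R}\geq N\Big(1-\frac1{R+\kappa R}\Big).
\end{align*}
For $R>1$, this exceeds the printed upper bound $N\big(1-\frac1{R+\kappa}\big)$.

\subsection{Tightness Analysis}
The weight $h$ in \eqref{eq:split} gives the shortest computation. The weight $h\sqrt\epsilon$ takes slightly more algebra and gives the best possible noise term.

\begin{thm}\label{Thm2}
Let Assumptions 1--3 hold, and put $\delta=\sqrt\epsilon$ and $D=(1-\delta)(2-h-h\delta)$. If $0<h<\frac2{1+\delta}$, then
\begin{align}\label{eq:sharp}
G_T\leq\frac1D\left[\frac{2(1-h\delta)\Delta}{\eta T}+h\sigma^2\right].
\end{align}
For each such $h$ and each $\sigma>0$, some instance of Assumptions 1--3 in $\mathbb{R}^2$ has $G_T=h\sigma^2/D$ for all $T$. For $h\geq\frac2{1+\delta}$, some instance with $\sigma=0$ has $\inf_T G_T>0$. Both instances satisfy $\|\be_t\|^2=\epsilon\|\bv_t\|^2$ for every realization.
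\end{thm}
\begin{IEEEproof}
The bound and the two instances are derived in Appendix~\ref{Apdx:Thm2}.
\end{IEEEproof}

Thus a single convexity inequality loses nothing in the worst case as $T\to\infty$ at a fixed learning rate. The worst case here is taken over all processes that satisfy the assumptions, and a particular reconstruction algorithm may do better. The threshold $\frac2{1+\delta}$ is known for noiseless gradient descent on smooth convex functions from the work of Vernimmen and Glineur \cite{Glineur}.

\section{Conclusion}
We have derived the convergence theorem for FedQCS from one convex decomposition of the residual in the smoothness bound. The derivation improves the constant and requires only mean-square control of the reconstruction error. As in \cite{FedQCS}, this control is a hypothesis. A natural next problem is to establish it along the iterates of a concrete scheme that combines sparsification, error accumulation, and quantization.

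\appendices
\section{Proof of Theorem~\ref{Thm1}}\label{Apdx:Thm1}
Put $V_t=\E\|\bv_t\|^2$. Then
\begin{align}
2\beta\,\E\big[F(\bw_{t+1})-F(\bw_t)\big]+V_t
&\overset{(a)}{\leq}\E\|\bv_t-h\hat\bg_t\|^2\nonumber\\
&\overset{(b)}{\leq}(1-h)\,\E\Big\|\bv_t-\frac h{1-h}(\bg_t-\bv_t)\Big\|^2+h\,\E\|\be_t\|^2\nonumber\\
&\overset{(c)}{\leq}(1-h)V_t+\frac{h^2\sigma^2}{1-h}+h\epsilon V_t .\label{eq:chain}
\end{align}
Here (a) is \eqref{eq:smooth} for the step \eqref{eq:update}, multiplied by $2\beta$ and with the square completed. Step (b) is convexity of $\|\cdot\|^2$ applied to \eqref{eq:split}. Step (c) uses Assumptions 2 and 3, the cross term vanishing because $\E[\bg_t-\bv_t|\bw_t]={\bf 0}$. Summing over $t$ and using $F\geq F^\star$ gives
\begin{align*}
h(1-\epsilon)\,TG_T\leq2\beta\Delta+\frac{Th^2\sigma^2}{1-h},
\end{align*}
which is \eqref{eq:general}.

At the stated learning rate we have $h\leq\frac12$, so the bracket in \eqref{eq:general} is at most $\frac{2\Delta}{\eta T}+2h\sigma^2=(1-\sqrt\epsilon)U_T$. This gives \eqref{eq:main}. \hfill$\blacksquare$

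\section{Proof of Theorem~\ref{Thm2}}\label{Apdx:Thm2}
For $0<h<\frac2{1+\delta}$, we have $h\delta<1$, $D>0$, and
\begin{align}\label{eq:D}
(1-h\delta)^2-(1-h)^2=hD .
\end{align}

{\bf Upper bound:}
If $\delta>0$, replace \eqref{eq:split} by
\begin{align*}
\bv_t-h\hat\bg_t=(1-h\delta)\,\frac{(1-h)\bv_t-h(\bg_t-\bv_t)}{1-h\delta}+h\delta\Big(-\frac{\be_t}\delta\Big).
\end{align*}
The three steps of \eqref{eq:chain} now give
\begin{align*}
2\beta\,\E\big[F(\bw_{t+1})-F(\bw_t)\big]+V_t\leq\frac{(1-h)^2V_t+h^2\sigma^2}{1-h\delta}+h\delta V_t .
\end{align*}
If $\delta=0$, then $\be_t={\bf 0}$ almost surely, and the same inequality follows from (a) and Assumption~2. Multiplying by $1-h\delta$, using \eqref{eq:D}, and summing over $t$ yields $hD\,TG_T\leq2\beta(1-h\delta)\Delta+Th^2\sigma^2$, which is \eqref{eq:sharp}.

{\bf Attainment of the noise term:}
Take $F(\bw)=\frac\beta2\|\bw\|^2$ on $\mathbb{R}^2$, so that $\bv_{t+1}=\bv_t-h\hat\bg_t$. Let $r=\sqrt{h\sigma^2/D}$, and choose $\bw_1$ with $\|\bv_1\|=r$. Let ${\bf J}$ be the rotation by a right angle, and let $z_1,z_2,\ldots$ be independent uniform signs. Define
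\begin{align*}
\bg_t=\bv_t+z_t\frac\sigma r{\bf J}\bv_t,\qquad
\be_t=-\frac\delta{1-h\delta}(\bv_t-h\bg_t).
\end{align*}
Suppose that $\|\bv_t\|=r$. Then Assumption~2 holds at iteration $t$, and \eqref{eq:D} gives
\begin{align*}
\|\bv_t-h\bg_t\|^2=(1-h)^2r^2+h^2\sigma^2=(1-h\delta)^2r^2 .
\end{align*}
Hence $\|\be_t\|=\delta r$, and $\bv_{t+1}=(\bv_t-h\bg_t)/(1-h\delta)$ again has norm $r$. By induction, the assumptions hold at every iteration and $G_T=r^2$ for all $T$.

{\bf Larger learning rates:}
For $h\geq\frac2{1+\delta}$, take the same $F$ with $\bw_1\neq{\bf 0}$, $\bg_t=\bv_t$, and $\be_t=\delta\bv_t$. Then $\|\bv_{t+1}\|=|1-h(1+\delta)|\,\|\bv_t\|\geq\|\bv_t\|$, so $G_T\geq\|\bv_1\|^2>0$ for all $T$. \hfill$\blacksquare$

\end{document}
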